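# Unimodal Bandits on Grids: Hill Climbing Is Minimax Optimal Exactly from Dimension Twelve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits on a $d$-dimensional grid where every suboptimal arm has a neighbor that is better by at least $\Delta$. Asymptotically, it is optimal to explore only the neighbors of the current best arm, on every graph (Combes & Proutiere, 2014). We ask whether local exploration is also the best way to *reach* the optimal arm. Hill climbing takes $O(\Delta^{-3})$ rounds, but distant arms differ by more and are cheaper to compare. We prove that hill climbing is minimax optimal if and only if $d\ge12$. For $d\ge12$, the minimax regret at horizon $T$ is $\min\{T,\Delta^{-3}+\Delta^{-1}\log T\}$ up to constant factors. For $d\le 11$, a multi-scale algorithm has regret $O(\Delta^{-\alpha}+\Delta^{-1}\log T)$ for an absolute constant $\alpha<3$. Both upper bounds are achieved by asymptotically optimal algorithms that do not know $\Delta$.

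## 1. Introduction

In a unimodal bandit, the arms are the vertices of a known graph, and the expected reward has a single local maximum. Combes & Proutiere (2014) determined the optimal coefficient of $\log T$ in the regret. It involves only the neighbors of the best arm. Their algorithm OSUB attains it by sampling only around the empirical leader.

The rest of the graph matters while the leader is still wrong. Let $\Delta$ be the smallest improvement that a suboptimal arm obtains by moving to its best neighbor. The finite-time bound stated for OSUB charges $O(\Delta^{-2})$ for each of the $K$ arms, and a $d$-dimensional grid may have $K\asymp\Delta^{-d}$. Plain hill climbing has a better guarantee. With means in $[0,1]$, it makes $O(1/\Delta)$ moves of $O(\Delta^{-2})$ samples each.

A learner may hope to beat $\Delta^{-3}$ by looking further away. An arm $r$ steps up the hill is better by $r\Delta$, and is recognized with $r^2$ times fewer samples. However, it must be found among about $r^d$ candidates. We determine the dimensions in which this trade-off can be exploited.

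**Our contributions.**

(a) For $d\ge12$, we prove that any algorithm can be forced to incur linear regret during $\Omega(\Delta^{-3})$ rounds. The hard instances are mazes nested inside mazes, on about $\log\log(1/\Delta)$ scales.

(b) We propose CAT (Climb And Test), which turns a climbing procedure into an asymptotically optimal algorithm. With hill climbing it matches our lower bound. This determines the minimax regret up to constants for all $d\ge12$ and all horizons.

(c) For $d\le11$, we propose MSC (Multi-Scale Climbing), which finds the best arm with $O(\Delta^{-\alpha})$ samples for some $\alpha<3$. The threshold twelve is therefore exact. Our value of $3-\alpha$ is extremely small, and MSC is meant to locate the threshold rather than to be used in practice.

## 2. Related work

Unimodal bandits were studied by Cope (2009) and, on graphs, by Yu & Mannor (2011). Asymptotically optimal successors of OSUB include unimodal Thompson sampling (Paladino et al., 2017; Trinh et al., 2020) and IMED-UB (Saber et al., 2021). Their finite-time bounds also contain a term for each arm. On the line, and without a minimal slope, Poiani et al. (2025) show that the cost of identification must grow linearly with $K$. Nguyen et al. (2019) give guarantees for noisy hill climbing that do not depend on $K$, under a convexity assumption. These works do not address whether hill climbing is optimal.

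Without noise, the query complexity of local search on a grid of side $n$ is $\Theta(n^{d/2})$ for $d\ge4$ (Aldous, 1983; Aaronson, 2006; Zhang, 2009). See Brânzei et al. (2024) for other graphs. Our instances can be solved with $O(1/\Delta)$ exact queries, so noiseless bounds cannot give $\Delta^{-3}$. We do borrow three ideas from this literature: an increasing path hidden in a sloping background, a random walk with one coordinate serving as a clock (Zhang), and the relational adversary method (Aaronson). Lemma 4.2 is a noisy counterpart of that method.

CAT follows the explore-then-verify pattern of Karnin (2016). The sampling routine of MSC is Hyperband (Li et al., 2018), which builds on sequential halving (Karnin et al., 2013). Penalizing rewards by distance is the device behind the variational principle of Ekeland (1974). To our knowledge, the nested mazes and the volume growth argument used to analyze MSC are new.

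## 3. Model and Objectives

The arms are the vertices of a known finite graph $G=(V,E)$ of maximal degree $\gamma$. Arm $k$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_k$, independently of the other arms. Algorithms may randomize and may know the horizon $T$. We write $[n]=\{0,\dots,n-1\}$, and $[n]^d$ for the nearest-neighbor grid. The sup norm is $\|\cdot\|$, and $I(p,q)$ is the Bernoulli KL divergence.

### 3.1 Unimodal structure

For $\Delta\in(0,1]$, let $\mathcal U_G(\Delta)$ be the set of $\mu\in[0,1]^V$ such that every arm $k$ but one has a neighbor $k'$ with $\mu_{k'}\ge\mu_k+\Delta$. The exceptional arm $k^\star$ is then the unique best arm. Its mean is $\mu^\star$, and $\Delta_k=\mu^\star-\mu_k\ge\Delta$ for $k\ne k^\star$. The union of these sets over $\Delta$ is the class of Combes & Proutiere (2014).

### 3.2 Regrets

If $t_k(T)$ counts the selections of arm $k$, the regret of algorithm $\pi$ is $R^\pi_\mu(T)=\sum_k\Delta_k\mathbb E[t_k(T)]$. For Bernoulli rewards, Theorem 4.1 of Combes & Proutiere (2014) states that an algorithm with subpolynomial regret on all unimodal instances satisfies
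$$\liminf_{T\to\infty}\frac{R^\pi_\mu(T)}{\log T}\ge c(\mu)=\sum_{k:(k,k^\star)\in E}\frac{\Delta_k}{I(\mu_k,\mu^\star)}.$$
Our objective is to attain $c(\mu)$ while controlling the worst case. For Bernoulli rewards, the minimax regret in dimension $d$ is
$$\mathcal R_d(\Delta,T)=\sup_n\ \inf_\pi\ \sup_{\mu\in\mathcal U_{[n]^d}(\Delta)}R^\pi_\mu(T),$$
where $n$ ranges over the sizes for which the class is nonempty.

## 4. Dimension twelve and above

### 4.1 Lower bound on regret

**Theorem 4.1.** *Let $d\ge12$. There are $c,\Delta_0>0$, depending only on $d$, such that for all $\Delta\le\Delta_0$ and $T\ge1$,*
$$\mathcal R_d(\Delta,T)\ge c\min\{T,\ \Delta^{-3}+\Delta^{-1}\log T\}.$$

Proofs are deferred to the appendix. The next lemma reduces the theorem to a combinatorial construction. Its hypothesis concerns only the arms whose mean *increases* from $\mu$ to $\mu'$.

**Lemma 4.2.** *Let $(\mu,\mu')$ be an exchangeable pair of random vectors with finite support. Suppose that $\mu$ has one entry equal to $3/4$ and all others in $[1/4,1/2]$, and that the two best arms coincide with probability at most $1/4$. Suppose also that almost surely*
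$$\mathbb E[(\mu'_k-\mu_k)_+^2\mid\mu]\le\eta\qquad\text{for every arm }k.$$
*Then with Bernoulli rewards, every algorithm has $\mathbb E R^\pi_\mu(T)\ge T/16$ for $T\le1/(192\eta)$.*

The following informal calculation shows where twelve comes from. Measure heights in units of $\Delta$. We want a maze of size $D$ for which the quantity $\eta$, its *leak*, is $O(1/D)$.

To build a maze of size $D^\kappa$, we chain $D^{\kappa-1}$ mazes of size $D$ at random offsets. To perturb it, we perturb one of them and redraw the rest of the chain. This divides the leak by the length of the chain.

The redrawn mazes also leak, because they rise up to $D^\kappa$ above the background. In our construction, a maze of size $D$ has a cross-section of about $D^{1+(d-2)/\kappa}$ arms, placed in a window of $D^{d-1}$ arms. The additional leak is negligible if
$$D^{2\kappa}\,\frac{D^{1+(d-2)/\kappa}}{D^{d-1}}\ll\frac1D,\qquad\text{that is,}\qquad2\kappa+\frac{d-2}\kappa<d-3.$$
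This has a solution $\kappa>1$ exactly when $d>7+2\sqrt6\approx11.9$.

### 4.2 The CAT algorithm

A *climber of exponent $\alpha$ and constant $C_0\ge2$* is a procedure with input $\delta\in(0,1]$ that always stops after at most $C_0\delta^{-\alpha}$ samples. If $\mu\in\mathcal U_G(\delta)$ and $\delta\le1/C_0$, it must return $k^\star$ with probability at least $31/32$.

---
**Algorithm CAT**

In phase $i=1,2,\dots$, run the climber with $\delta=2^{-i}$, and let $x$ be its output. Declare all neighbors of $x$ active. Test $x$ on fresh samples, in stages $n=1,2,\dots$:

1. Sample each active neighbor once. Bring the number of samples of $x$ up to $\lceil n^{5/4}\rceil$. Let $\hat\mu$ denote the empirical means.
2. If $\hat\mu_k-\hat\mu_x\ge\sqrt{\log(32\gamma2^in^4)/n}$ for some active $k$, reject $x$ and end the phase.
3. Let $\underline\mu_x=\hat\mu_x-\sqrt{\log(T)/n^{5/4}}$. Deactivate each $k$ with $\hat\mu_k<\underline\mu_x$ and $nI(\hat\mu_k,\underline\mu_x)\ge\log(Tn^2)$.

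---

### 4.3 Finite-time analysis of CAT

**Theorem 4.3.** *With a climber of exponent $\alpha\in[2.6,3]$, CAT satisfies, for all $\Delta$, all $\mu\in\mathcal U_G(\Delta)$ and all $T\ge2$,*
$$R_\mu(T)\le C(\Delta^{-\alpha}+\Delta^{-1}\log T),$$
*where $C$ depends only on $\gamma$ and $C_0$. Moreover, $\limsup_{T\to\infty}R_\mu(T)/\log T\le c(\mu)$.*

**Proposition 4.4.** *On any graph, hill climbing provides a climber of exponent $3$ whose constant depends only on $\gamma$.*

**Corollary 4.5.** *For each $d\ge12$, uniformly in $\Delta\le\Delta_0$ and $T\ge1$,*
$$\mathcal R_d(\Delta,T)\asymp\min\{T,\ \Delta^{-3}+\Delta^{-1}\log T\}.$$

## 5. Dimension eleven and below

In this section $G$ is any finite subgraph of $\mathbb Z^{11}$. This covers all grids with $d\le11$.

### 5.1 Multi-scale climbing

Given $\delta$, put $H=4/\delta$ and $f=H\mu$. A *$g$-estimate* of $f(v)$, for $1\le g\le H$, is $H$ times the average of $\lceil10H^2g^{-2}\log H\rceil$ fresh samples. Set $\epsilon=10^{-8}6^{-1700}$ and $L=\lceil H^{1-\epsilon}\rceil$. Let $M$ be the smallest power of two with $M\ge H^{2\epsilon}$, and let $r_0=M^{10^5}$. *The scales $r,b,g,s$ below are always powers of two.*

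**The routine Best$(A,F,b)$.** Here $A$ is a set of arms, and $F$ is $f$ minus a known function. For each $s\in[b,H]$, draw a list of $bs^2$ independent uniform arms of $A$. For $g=s,s/2,\dots,2b$ in turn, $g$-estimate the $bg^2$ remaining entries of this list and keep the quarter with the highest estimates of $F$. Finally, $b$-estimate the $b^3$ survivors of every list, and return the one with the highest estimate of $F$. If $A$ is empty, return nothing.

**Searches.** A search has a period $b$. Given the current arm $x$, it selects a set $A$ of arms within distance $8Mb$ of $x$. For each $r\in[r_0,H^{1/100}]$ we use the following searches.

- The *plain search* $(r)$ has period $b=r$. It selects all arms within distance $8Mb$.
- For each $g\in[r^{1.9},r^3]$, the *guided search* $(r,g)$ has period $b\in[r^{1.4},2r^{1.4})$. It selects those arms within distance $8Mb$ that lie in a *kept* cell, as defined next.

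Let $\rho=r^{-0.2}$, and tile $\mathbb Z^{11}$ by cubic cells of side $w=2M^2r$. Let $Q^+$ be the cube of side $3w$ with central cell $Q$. For every cell $Q$ within distance $8Mb$ of $x$, draw $\lceil M/\rho\rceil$ independent uniform points of $Q^+$. A point is a *hit* if it is an arm whose $g$-estimate is within $3M^2g$ of a $g$-estimate of $f(x)$. The cell is kept if the fraction of hits is at least $2\rho$.

---
**Algorithm MSC**

Start from any arm $x_0$. At step $t=0,\dots,L-1$, let $F_t(v)=f(v)-\|v-x_t\|$.

1. For every search whose period $b$ divides $t$, select $A$ around $x_t$ and run Best$(A,F_t,b)$.
2. Compute $1$-estimates of $F_t$ at the returned arms, at $x_t$, and at the neighbors of $x_t$. Let $x_{t+1}$ be the arm with the highest estimate.

Return $x_L$.

---

### 5.2 Regret analysis

**Theorem 5.1.** *On every finite subgraph of $\mathbb Z^{11}$, MSC is a climber of exponent $\alpha=3-\epsilon/2$, with an absolute constant $C_0$.*

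**Corollary 5.2.** *For $d\le11$, CAT with MSC is asymptotically optimal for Bernoulli rewards, and has regret $O(\Delta^{-\alpha}+\Delta^{-1}\log T)$ with $\alpha<3$. Hence, as $\Delta\to0$, $\mathcal R_d(\Delta,\lceil\Delta^{-3}\rceil)=\Delta^{-3+o(1)}$ if and only if $d\ge12$.*

The idea is that a search misses good arms only when they are hidden among many more arms of similar height. Those decoys are themselves good arms for an earlier search at a larger scale, so they must be hidden in turn. If MSC climbs slowly, the decoys multiply from scale to scale until they no longer fit in $\mathbb Z^{11}$.

## 6. Conclusion

The asymptotic regret of a unimodal bandit ignores the geometry of the graph, whereas the cost of reaching the best arm has a critical dimension. From dimension twelve on, sampling far from the current arm gains at most a constant factor in the worst case. In lower dimensions it gains a power of $1/\Delta$. We have not determined the best such power.

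# Appendix

Section A proves the lower bound, Section B analyzes CAT and hill climbing, and Section C analyzes MSC. Auxiliary notation is local to each section.

## A. Proof of Theorem 4.1

### A.1 Proof of Lemma 4.2

Let $\bar\mu$ be the coordinatewise maximum of $\mu$ and $\mu'$. Let $P_\mu$ be the law of the first $T$ rounds under $\mu$. Since $I(p,q)\le\frac{16}3(p-q)^2$ for $q\in[1/4,3/4]$, the chain rule gives
$$\mathrm{KL}(P_\mu,P_{\bar\mu})\le6\sum_k\mathbb E_\mu[t_k(T)]\,(\mu'_k-\mu_k)_+^2.$$
The weights $\mathbb E_\mu[t_k(T)]$ are functions of $\mu$ and sum to $T$, so the right side has expectation at most $6\eta T$. By the inequalities of Pinsker and Jensen, $\mathbb E\,\mathrm{TV}(P_\mu,P_{\bar\mu})\le\sqrt{3\eta T}\le1/8$. Exchangeability gives the same bound for $\mu'$. Hence $\mathbb E\,\mathrm{TV}(P_\mu,P_{\mu'})\le1/4$.

Let $q(\mu)$ be the expected fraction of rounds spent on the best arm under $\mu$. If the best arms differ, then $q(\mu)+q(\mu')\le1+\mathrm{TV}(P_\mu,P_{\mu'})$. Otherwise the sum is at most $2$. Thus $2\mathbb Eq(\mu)\le1+\frac14+\frac14$. Every suboptimal arm has gap at least $1/4$, so the expected regret is at least $T/16$. ∎

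### A.2 Mazes

Let $D\ge1$ be real. A *$D$-maze with leak $\eta$* consists of a box $\Lambda=[\ell]\times S\subset\mathbb Z^{12}$ and an exchangeable pair $(f,f')$ of random functions on $\Lambda$, with finitely many possible outcomes, such that:

- **(M0)** $\ell\le D$ and $S=\prod_{j=1}^{11}[s_j]$, with all $s_j\le D^{0.8}$ and $|S|\le D^{5.55}$.
- **(M1)** $-v_1\le f(v)\le D$, where $v_1$ is the first coordinate of $v$. There is $p\in S$ such that every $v\ne(\ell-1,p)$ has a neighbor in $\Lambda$ where $f$ is at least $f(v)+1$.
- **(M2)** If $p'$ is the corresponding point for $f'$, then $\mathbb P(p'=u\mid f)\le D^{-5.5}$ for all $u$.
- **(M3)** $\mathbb E[(f'(v)-f(v))_+^2\mid f]\le\eta$ for all $v\in\Lambda$.

The vertex $(\ell-1,p)$ is the unique maximizer of $f$, and we call it the peak.

**Lemma A.1.** *For large $D$, a $D$-maze with leak $\eta$ yields a $D'$-maze, where $D'=D^{2.2}$, whose leak $\eta'$ satisfies*
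$$\eta'D'\le(1+O(D^{-0.001}))(\eta D+D^{-0.01}).$$

**Proof.** Set
$$w=\lceil D^{0.999}\rceil,\quad B=11D'^{\,0.8},\quad P=D+25w,\quad m=\Big\lfloor\frac{D'-B}P\Big\rfloor,\quad m_0=\lfloor m(1-D^{-0.001})\rfloor.$$
Both $m$ and $m_0$ are of the form $D^{1.2}(1-O(D^{-0.001}))$. Also set $q=\lceil\sqrt m\rceil$ and $\tau=\ell+2w$. The new box is $\Lambda'=[\ell']\times S'$, where
$$\ell'=(m-1)\tau+\ell,\qquad S'=[(q+1)w]^2\times[2w]^9.$$
We have $\ell'\le mP\le D'$. The sides of $S'$ are $O(D^{1.599})$, and $|S'|=O(D^{12.189})$. Since $D'^{\,0.8}=D^{1.76}$ and $D'^{\,5.55}=D^{12.21}$, (M0) holds.

*Offsets.* Let $\phi:\mathbb Z\to[q]$ be $2q$-periodic, with $\phi(j)=\phi(2q-1-j)=j$ for $j\in[q]$. Take independent simple random walks $\zeta^1,\zeta^2$ started at $0$, and put
$$z_i=(\phi(\zeta^1_i),\phi(\zeta^2_i),0,\dots,0)\in\mathbb Z^{11}.$$
Let $y_i=wz_i+u_i$, where $u_0=0$ and the other $u_i$ are independent and uniform on $[w]^{11}$. Then $y_i+S\subset S'$ and $\|y_{i+1}-y_i\|<2w$.

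The Binomial$(j,1/2)$ law is unimodal, with largest atom $O(j^{-1/2})$. It therefore gives mass $O(1/q+j^{-1/2})$ to each residue class modulo $q$. So, given all variables up to index $i$, for $1\le j\le m$ and all $z,y$,
$$\mathbb P(z_{i+j}=z)=O(1/j),\qquad\mathbb P(y_{i+j}=y)=O(w^{-11}/j).\tag{1}$$

*The function.* Let $f_0,\dots,f_{m-1}$ be independent copies of $f$, independent of the offsets, with peaks $(\ell-1,p_i)$. *Layer $i$* is the part of $\Lambda'$ where $i\tau\le v_1<(i+1)\tau$. It contains *room $i$*, the box $(i\tau,y_i)+\Lambda$.

For $i<m-1$, the layer also contains *corridor $i$*, a path from $(i\tau+\ell,\,y_i+p_i)$ to $((i+1)\tau-1,\,y_{i+1}+p_i)$. In each of its $2w$ hyperplanes, the path moves every unfinished transverse coordinate one unit toward its final value, in a fixed order. It then advances to the next hyperplane, if one remains. The corridor stays in $\Lambda'$, has at most $12$ vertices per hyperplane, and has at most $24w$ vertices in total. It is the translate by $(0,p_i)$ of a path determined by $y_i$ and $y_{i+1}$. Consequently,
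$$\text{given }y_i,y_{i+1},\text{ a fixed vertex lies on corridor }i\text{ for at most 12 values of }p_i.\tag{2}$$
Define
$$F(v)=\begin{cases}B+iP+f_i(v-(i\tau,y_i))&\text{in room }i,\\ B+iP+D+j&\text{at the }j\text{th vertex of corridor }i\ (j\ge1),\\ B-\|v\|_1&\text{elsewhere (the background).}\end{cases}$$

*Proof of (M1).* Everywhere, $-v_1\le B-\|v\|_1\le F(v)\le D'$. The origin lies in room $0$, so every background vertex gains at least $1$ by stepping toward the origin. In a room, every vertex except the peak gains at least $1$ within the room. The peak of room $i<m-1$ gains at least $1$ by entering its corridor, along which $F$ increases by $1$ per step.

The last vertex of the corridor has value at most $B+iP+D+24w$. It is adjacent to the first hyperplane of room $i+1$, where $f_{i+1}\ge0$ and hence $F\ge B+(i+1)P$. So (M1) holds, with peak $(\ell'-1,\,y_{m-1}+p_{m-1})$.

*The pair.* Let $\omega$ denote all the variables defining $F$. Draw $J$ uniformly from $[m_0]$, independently of $\omega$, and construct $F'$ as follows.

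- Keep the walks and the $u_i$ up to index $J$, and keep $f_i$ for $i<J$.
- Replace $f_J$ by $f'_J$, drawn from the law of $f'$ given $f=f_J$.
- Redraw independently the later walk increments, and $u_i,f_i$ for $i>J$.

Given $J$, the pair $(F,F')$ is exchangeable, so it is exchangeable. We prove (M2) and (M3) conditionally on $\omega$, which suffices. Primes mark the variables defining $F'$.

*Proof of (M2).* We have $m-1-J\ge mD^{-0.001}$, and $p'_{m-1}$ is independent of $y'_{m-1}$. By (1), every position of the new peak has probability $O(D^{0.001}m^{-1}w^{-11})=O(D^{-12.188})$. This is less than $D'^{\,-5.5}=D^{-12.1}$.

*Proof of (M3).* Fix $v$ in layer $k$, and condition on $J$. We always have $|F'(v)-F(v)|\le2D'$. Moreover, $F'(v)>F(v)$ requires $v$ to lie in room $k$ or corridor $k$ of $F'$.

- If $J>k$, layer $k$ is unchanged.
- If $J=k$, the room has not moved. If $v$ is in the room, the conditional expectation of $(F'(v)-F(v))_+^2$ is at most $\eta$. Otherwise, $v$ lies on the new corridor with probability at most $12D^{-5.5}$, by (2) and (M2).
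- If $J=k-j<k$, then by (1), $v$ lies in the new room with probability $O(|S|w^{-11}/j)=O(D^{-5.439}/j)$. For $v$ to lie on the new corridor, its transverse part must be within $4w$ of $wz'_k$, which has probability $O(1/j)$. The point $p'_k$ is independent of the offsets, and its atoms are at most $D^{-5.5}$ by (M2) and exchangeability. So by (2), $v$ lies on the corridor with probability $O(D^{-5.5}/j)$.

Averaging over $J$,
$$\mathbb E[(F'(v)-F(v))_+^2\mid\omega]\le\frac{\eta+O(D^{4.4-5.439}\log D)}{m_0}\le\frac{\eta+D^{-1.01}}{m_0}=:\eta'.$$
The lemma follows from the estimate of $m_0$. ∎

**Lemma A.2.** *There are absolute constants $C,D_*$ such that a $D$-maze with leak $C/D$ exists for every $D\ge D_*$.*

**Proof.** For large $D$, a maze with leak $D^2$ is obtained as follows. Take $\ell=1$, $s=\lceil\sqrt D\rceil$, $S=[s]^{11}$, and $f(0,u)=11s-\|u-p\|_1$, with $p,p'$ independent and uniform on $S$.

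Choose $D_*$ such that this construction and Lemma A.1 apply for all $D\ge D_*$. Write $D=D_j$, where $D_i=D_0^{2.2^i}$ and $D_0\in[D_*,D_*^{2.2})$. Start from the above maze at $D_0$, and apply Lemma A.1 $j$ times. Initially, the product of leak and size is at most $D_*^{6.6}$. It stays bounded because $\sum_iD_i^{-0.001}$ is bounded by an absolute constant. ∎

### A.3 From mazes to regret

Let $D=1/(4(d+1)\Delta)$ and $n=\lfloor D\rfloor$. Place the maze of Lemma A.2 in $[n]^d$ as $\Lambda\times\{0\}^{d-12}$, and extend $f$ and $f'$ by $-\|v\|_1$. Since $f\ge-\|\cdot\|_1$ everywhere, every added vertex gains at least $1$ by stepping toward the origin.

Set $\mu_v=3/4$ at the peak, and $\mu_v=\frac12+\Delta(f(v)-D)\in[1/4,1/2]$ elsewhere. Define $\mu'$ from $f'$ in the same way. Then $\mu\in\mathcal U_{[n]^d}(\Delta)$, and the peaks coincide with probability at most $D^{-5.5}$. Separating the event that $v$ is the peak of $f'$,
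$$\mathbb E[(\mu'_v-\mu_v)_+^2\mid\mu]\le C\Delta^2/D+D^{-5.5}=O(\Delta^3).$$
Lemma 4.2, applied to an initial segment of the rounds, gives $\mathcal R_d(\Delta,T)\ge c\min\{T,\Delta^{-3}\}$.

For $T\ge\Delta^{-3}$, the logarithmic term follows from the usual two-point argument (see Bubeck et al., 2013). On $[2]^d$, take $\mu_v=\frac12-\Delta\|v\|_1$. Obtain $\mu'$ by raising one neighbor $e$ of the origin to $\frac12+\Delta$. Both vectors are in $\mathcal U_{[2]^d}(\Delta)$.

Let $R$ be the larger of the two regrets. Then $\mathrm{KL}(P_\mu,P_{\mu'})\le22\Delta^2\mathbb E_\mu[t_e(T)]\le22\Delta R$. The Bretagnolle–Huber inequality for the event $\{t_e(T)>T/2\}$ gives $2R\ge\frac14T\Delta\exp(-22\Delta R)$. Hence $\exp(30\Delta R)\ge T\Delta^2\ge T^{1/3}$, that is, $R\ge\log(T)/(90\Delta)$. ∎

## B. Proofs for CAT and hill climbing

### B.1 Proof of Theorem 4.3

We let the algorithm run forever and bound its regret in the first $T$ rounds. By Hoeffding's inequality, at stage $n$ of a test, $\hat\mu_k-\hat\mu_x$ deviates from its mean by $u$ in a given direction with probability at most $e^{-nu^2}$.

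So if $x=k^\star$ in phase $i$, it is rejected at stage $n$ with probability at most $2^{-i}n^{-4}/32$, and at some stage with probability at most $1/32$. Let $i_0=\lceil\log_2\max(1/\Delta,C_0)\rceil$. Each phase $i\ge i_0$ ends with conditional probability at most $1/16$. Phase $i$ therefore starts with probability at most $\min(1,16^{i_0-i})$. As $2^\alpha\le8$, the climbers use $O(\Delta^{-\alpha})$ samples in expectation.

*Tests with $x\ne k^\star$.* Let $k$ be a neighbor with $\mu_k\ge\mu_x+\Delta$. If $k$ is deactivated at a stage $n\le T$, then either $\underline\mu_x>\mu_x$, or $\hat\mu_k<\mu_k$ and $nI(\hat\mu_k,\mu_k)\ge\log(Tn^2)$. By the Chernoff–Hoeffding bounds, this has probability at most $\sum_{n\le T}(T^{-2}+T^{-1}n^{-2})\le3/T$. It contributes at most $3$ to the regret.

There is $n_0=O((i+\log(1/\Delta))\Delta^{-2})$ beyond which the rejection threshold is at most $\Delta/2$. For $n\ge n_0$, the test survives stage $n$ with $k$ active with probability at most $e^{-n\Delta^2/4}$. The first $n$ stages use $O(n^{5/4})$ samples, so the expected regret of the test is $O(n_0^{5/4})$. Since $\alpha\ge2.6$, the sum over phases, weighted by their probabilities, is $O(\Delta^{-\alpha})$.

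*Tests with $x=k^\star$.* Those ending in rejection use $O(\sum_{i,n}2^{-i}n^{5/4-4})=O(1)$ samples in expectation. At most one test never ends, and the expected number of tests of $k^\star$ is at most $2$.

Fix $\xi\in(0,1/4]$. For a neighbor $k$ of $k^\star$, let $n_k$ be the least positive integer such that all $n\ge n_k$ satisfy
$$\sqrt{\log(T)/n^{5/4}}\le\xi\Delta_k,\qquad nI(\mu_k+\xi\Delta_k,\ \mu^\star-2\xi\Delta_k)\ge\log(Tn^2).$$
Arm $k$ stays active after a stage $n\ge n_k$ only if $\hat\mu_k>\mu_k+\xi\Delta_k$ or $\hat\mu_x<\mu^\star-\xi\Delta_k$. So in any one test, its expected number of samples beyond $n_k$ is at most $\sum_{n\ge1}2e^{-2n\xi^2\Delta_k^2}\le(\xi\Delta_k)^{-2}$. Altogether,
$$R_\mu(T)\le O(\Delta^{-\alpha})+\sum_{k:(k,k^\star)\in E}\Big(\Delta_kn_k+\frac2{\xi^2\Delta_k}\Big).$$
For $\xi=1/4$, Pinsker's inequality gives $n_k=O(\Delta_k^{-2}\log(T/\Delta_k))$, which proves the first claim. For fixed $\xi$, $n_k/\log T\to1/I(\mu_k+\xi\Delta_k,\mu^\star-2\xi\Delta_k)$ as $T\to\infty$. Letting $\xi\to0$ proves the second. ∎

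### B.2 Proof of Proposition 4.4

Make $L=\lceil64/\delta\rceil$ steps. At step $t$, sample $x_t$ and each of its neighbors $n=\lceil(64(\gamma+1)/\delta)^2\rceil$ times, and move to the empirical best. Return $x_t$ for a uniformly random $t\in[L]$.

The chosen arm falls short of the best sampled arm by at most twice the largest estimation error. In expectation this is at most $(\gamma+1)/\sqrt n\le\delta/64$. Hence
$$\mathbb E[\mu_{x_{t+1}}-\mu_{x_t}]\ge\delta\,\mathbb P(x_t\ne k^\star)-\delta/64.$$
The left sides sum to at most $1$, so the error probability is at most $1/(L\delta)+1/64\le1/32$. ∎

## C. Proof of Theorem 5.1

Throughout, $H$ exceeds a sufficiently large absolute constant. The choice of $\epsilon$ then gives $r_0^{6^{1700}}\le H^{1/100}$. For $r\ge r_0$ we have $M^{100}\le r^{0.001}$. Every search has $M\le b\le L/12$ and $|A|\le(17Mb)^{11}\le H$.

### C.1 Preliminary results

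*Number of samples.* Say that a $g$-estimate costs $g^{-2}$ units, where a unit is $O(H^2\log H)$ samples. Each round of estimates on one list costs $b$ units, so Best costs $O(b\log^2H)$ units. A guided search examines at most $(16Mb/w+2)^{11}\le r^{4.4}$ cells, at a total cost of $O(Mr^{4.4+0.2-3.8})\le b$ units.

There are $O(\log^2H)$ searches, and one of period $b$ runs at most $2L/b$ times. Each choice of $x_{t+1}$ costs $O(\log^2H)$ units. So MSC always uses $O(H^{3-\epsilon}\log^5H)=O(\delta^{-3+\epsilon/2})$ samples.

*The good event.* Put $\lambda=M/72$. With probability at least $31/32$, the following hold throughout the run.

- **(G1)** Every $g$-estimate has error at most $g$.
- **(G2)** In every call of Best, for every list, of length $m$, and every superlevel set $U\subset A$ of $F$, the list has at most $2m|U|/|A|+\lambda$ entries in $U$. It has at least one if $m|U|/|A|\ge\lambda$.
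- **(G3)** In every guided search, an examined cell $Q$ is kept if the arms with $|f(v)-f(x)|\le2M^2g$ have density at least $4\rho$ in $Q^+$. If $Q$ is kept, the arms with $|f(v)-f(x)|\le4M^2g$ have density at least $\rho$ in $Q^+$.

Indeed, each estimate fails with conditional probability at most $2H^{-20}$. Under (G1), the arms of the first kind in (G3) are hits, and all hits are of the second kind. By Chernoff's bound, each count in (G2) or (G3) fails with conditional probability $e^{-\Omega(M)}$. Only polynomially many such events occur, since $F$ has at most $|A|$ nonempty superlevel sets in $A$.

From now on we work on the good event. The next lemma says that missed arms are accompanied by many decoys.

**Lemma C.1.** *Suppose Best$(A,F,b)$ returns $\hat v$. Let $\ell\ge F(\hat v)$ and $\Gamma=\{v\in A:F(v)>\ell+2b\}$. There is a scale $g\in[b,H]$ such that*
$$|\{v\in A:|F(v)-\ell|\le2g\}|\ge bg^2|\Gamma|/M.$$

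**Proof.** Assume $\Gamma\ne\emptyset$. Take the shortest list whose length $m$ satisfies $m|\Gamma|/|A|\ge\lambda$. It exists because $|A|\le H$. By (G2), it contains some $v\in\Gamma$. This entry does not reach the final comparison, since otherwise $F(\hat v)\ge F(v)-2b>\ell$.

So $v$ is discarded at some accuracy $g\ge2b$. In particular the list has $s\ge2b$, and minimality gives $m|\Gamma|/|A|<4\lambda$. The $bg^2/4$ entries kept in that round belong to $U=\{u\in A:F(u)\ge\ell-2g\}$, which contains $\Gamma$. By (G2),
$$bg^2/4\le8\lambda|U|/|\Gamma|+\lambda\le9\lambda|U|/|\Gamma|.$$
Thus $|U|\ge2bg^2|\Gamma|/M$. As $bg^2\ge M$, we get $|U\setminus\Gamma|\ge bg^2|\Gamma|/M$. Finally, $|F-\ell|\le2g$ on $U\setminus\Gamma$. ∎

### C.2 The trajectory

Let $\mu\in\mathcal U_G(\delta)$, so that every suboptimal arm has a neighbor where $f$ is larger by at least $4$. By (G1), MSC never leaves $k^\star$. Assume for contradiction that $x_L\ne k^\star$, and write $h_t=f(x_t)\in[0,H]$.

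At each step, $F_t(x_{t+1})\ge F_t(v)-2$ for every candidate $v$. Taking for $v$ the best neighbor of $x_t$ gives $F_t(x_{t+1})\ge h_t+1$. Summing,
$$h_{t'}-h_t\ge\|x_{t'}-x_t\|+(t'-t)\qquad(0\le t\le t'\le L).\tag{3}$$

Call a step $t\in[L/2,L]$ *regular* if $|h_{t'}-h_t|\le M|t'-t|$ for all $t'\in[0,L]$. By (3), we then also have $\|x_{t'}-x_t\|\le M|t'-t|$.

A step violating this condition lies in an integer interval on which $h$ rises by more than $M$ times its length. A minimal subfamily of these intervals with the same union covers each point at most twice. It therefore has total length at most $2H/M$, and contains at most $4H/M=o(L)$ integers. So at least $L/3$ steps are regular.

A set of steps is *large* if it consists of at least $L/(\log H)^C$ regular steps, for an absolute constant $C$. We shall pass to subsets a bounded number of times, losing a factor $O(\log H)$ each time. Define
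$$B_t(u,g)=\{v\in V:\|v-x_t\|\le u,\ |f(v)-h_t|\le g\},\qquad B_t(r)=B_t(r,r).$$

**Lemma C.2.** *Fix a search of period $b$, a scale $r\le b$ and a regular step $t$. Let $\bar t$ be the multiple of $b$ in $(t-6b,t-5b]$, and let $A$ be the set selected by the search at step $\bar t$. Let $Z$ be the union of the sets $B_{t'}(r)$ over all $t'\ge t$ with $\|x_{t'}-x_t\|\le Mb$. Then $Z$ lies within distance $8Mb$ of $x_{\bar t}$, and for some scale $g\in[b,H]$,*
$$|A\cap B_t(M^2b,M^2g)|\ge bg^2|A\cap Z|/M.$$

**Proof.** The first claim holds because $r+Mb+6Mb\le8Mb$. For the second, assume $A\ne\emptyset$. Apply Lemma C.1 with $F=F_{\bar t}$ and $\ell=F_{\bar t}(x_{\bar t+1})+2$, which is at least the value of the returned arm. For $v\in B_{t'}(r)$ with $t'\ge t$, the triangle inequality and (3) give
$$F_{\bar t}(v)\ge F_{\bar t}(x_{\bar t+1})+(t'-\bar t-1)-2r\ge\ell+3b-3>\ell+2b.$$
So $A\cap Z\subset\Gamma$.

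Next, $h_{\bar t}\le\ell\le h_{\bar t+1}+2\le h_t$, so $|\ell-h_t|\le6Mb$. If $v\in A$ and $|F_{\bar t}(v)-\ell|\le2g$, then $\|v-x_t\|\le14Mb$ and $|f(v)-h_t|\le2g+14Mb$. Hence $v\in B_t(M^2b,M^2g)$. ∎

We now add up such bounds along the trajectory, allowing for its returns to places already visited.

**Lemma C.3.** *Let $r\le b\le g\le L$ be scales, and let $\mathcal T$ be a large set on which $|B_t(r)|\ge W$. Put*
$$Z_t=\bigcup\{B_{t'}(r):\ t'\in\mathcal T,\ t\le t'\le t+g,\ \|x_{t'}-x_t\|\le Mb\}.$$
*If $|B_t(M^2b,M^3g)|\ge\Theta|Z_t|$ for all $t\in\mathcal T$, then $|B_t(M^4g)|\ge M^{-12}\Theta Wg/r$ on a large set.*

**Proof.** Write $|\mathcal T|=\theta L$. Cut the steps into at most $2L/g$ consecutive blocks of at most $g$ steps. Blocks with fewer than $\theta g/4$ elements of $\mathcal T$ contain at most half of $\mathcal T$. We prove the bound for every $t^*\in\mathcal T$ in any other block.

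In the block of $t^*$, choose at least $\theta g/(12r)$ elements of $\mathcal T$, pairwise more than $2r$ apart. By (3), their sets $B_t(r)$ are disjoint. Tile $\mathbb Z^{11}$ by cubes of side $Mb$, and group the chosen steps according to the cube containing $x_t$. If $t$ is the earliest step of a group of size $j$, then $|Z_t|\ge jW$, and so $|B_t(M^2b,M^3g)|\ge\Theta jW$.

This gives one set for each group. An arm belongs to at most $(3M)^{11}$ of these sets. Since $t^*$ is regular, they are all contained in $B_{t^*}(M^4g)$. Therefore
$$|B_{t^*}(M^4g)|\ge\frac{\Theta W\theta g}{12r(3M)^{11}}\ge M^{-12}\Theta Wg/r.\qquad∎$$

### C.3 Growth of the volumes

Say that $(r,a)$ is *attained* if $|B_t(r)|\ge r^a$ on a large set.

**Lemma C.4.** *Suppose $(r,a)$ is attained, with $a\ge0$ and $r_0\le r\le H^{1/100}$. Then $a\le8.001$, and $(r',a+0.005)$ is attained for some scale $r'\in[r,r^6]$.*

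**Proof.** *Step 1: the plain search.* Apply Lemma C.2 to the plain search $(r)$, for which $B_t(r)\subset Z\subset A$. By the pigeonhole principle, there are a single scale $g=r^\kappa$, with $\kappa\ge1$, and a large set $\mathcal T$ on which $|B_t(r)|\ge r^a$ and
$$|A\cap B_t(M^2r,M^2g)|\ge rg^2|Z|/M\ge r^{11-\beta}/M,\qquad\beta:=10-a-2\kappa.\tag{4}$$
Since $|A|\le(17Mr)^{11}$, we have $\beta\ge-0.001$. Hence $a\le8.001$ and $\kappa\le5.001$. In particular $g\le L$.

It now suffices to find a scale $g'\in[r,g]$ such that
$$|B_t(M^4g')|\ge M^{-13}(g')^a\,r^{0.03}\quad\text{on a large set.}\tag{5}$$
Indeed, $r'=M^4g'$ lies in $[r,r^6]$, and $(r')^{a+0.005}\le M^{33}(g')^ar^{0.026}$, which is less than the right side of (5).

By (4), Lemma C.3 applies with $b=r$, $W=r^a$ and $\Theta=rg^2/M$. On a large set it gives
$$|B_t(M^4g)|\ge M^{-13}g^3r^a=M^{-13}g^ar^{-\psi},$$
where
$$\psi=\kappa(a-3)-a=\tfrac18-2\big(\kappa-\tfrac94\big)^2-\beta(\kappa-1).$$
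If $\psi\le-0.03$, then (5) holds with $g'=g$. Otherwise, since $\beta(\kappa-1)\ge-0.005$, the formula for $\psi$ implies
$$1.96<\kappa<2.54,\qquad\beta<0.17,\qquad a>3,\qquad\psi\le0.13.\tag{6}$$

*Step 2: the guided search keeps the relevant cells.* By (6), MSC includes the guided search $(r,g)$. Let $b\le g$ be its period. Fix $t\in\mathcal T$. Let $\bar t$ and $A$ be as in Lemma C.2 for this search, and let $Z_t$ be as in Lemma C.3 for $r,b,g,\mathcal T$. We claim that $Z_t\subset A$.

Let $B_{t'}(r)$ be one of the sets forming $Z_t$, and let $Q$ be a cell that meets it. The cell is examined, by the first claim of Lemma C.2. Since $w=2M^2r$, the cube $Q^+$ contains $B_{t'}(M^2r,M^2g)$. By (4) and (6), the density of this set in $Q^+$ is at least
$$\frac{r^{11-0.17}}{M(6M^2r)^{11}}\ge4\rho.$$
By regularity of $t$, its arms satisfy $|f(v)-h_{\bar t}|\le M^2g+M(g+6b)\le2M^2g$. So $Q$ is kept by (G3), which proves the claim.

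*Step 3: the guided search forces more decoys.* Lemma C.2 now gives a scale $\tilde g\ge b$ with
$$|A\cap B_t(M^2b,M^2\tilde g)|\ge b\tilde g^2|Z_t|/M.$$
Put $g_t=\min(\tilde g,g)$. We show that
$$|B_t(M^2b,M^3g_t)|\ge\rho\,b\,g_t^2|Z_t|/M.\tag{7}$$
This is immediate if $\tilde g\le g$. Otherwise $|A|\ge bg^2|Z_t|/M$. At least $|A|/w^{11}$ cells are kept. By (G3), for each of them $Q^+$ contains at least $\rho(3w)^{11}$ arms with $|f(v)-h_{\bar t}|\le4M^2g$. An arm lies in $3^{11}$ cubes $Q^+$, so there are at least $\rho|A|$ distinct such arms. They satisfy
$$\|v-x_t\|\le14Mb+2w\le M^2b,\qquad|f(v)-h_t|\le4M^2g+6Mb\le M^3g.$$
This proves (7).

Pass to a large subset of $\mathcal T$ on which $g_t$ has a constant value $g'=r^{\kappa'}\in[b,g]$. Replacing $\mathcal T$ by this subset and $g$ by $g'$ only shrinks the sets $Z_t$. Lemma C.3 therefore applies with $\Theta=\rho b(g')^2/M$. As $\rho b/r\ge r^{0.2}$, on a large set we obtain
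$$|B_t(M^4g')|\ge M^{-13}(g')^3r^{a+0.2}=M^{-13}(g')^a\,r^{0.2-[\kappa'(a-3)-a]}.$$
Since $a>3$ and $\kappa'\le\kappa$, the bracket is at most $\psi\le0.13$. Hence (5) holds. ∎

To finish the proof of Theorem 5.1, observe that $(r_0,0)$ is attained, because $x_t\in B_t(r_0)$. After $1601$ applications of Lemma C.4, a pair $(r,8.005)$ is attained with $r_0\le r\le r_0^{6^{1601}}\le H^{1/100}$. This contradicts the bound $a\le8.001$ in the same lemma. Hence $x_L=k^\star$ on the good event. ∎
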